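\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{Screening the Whole Table: A Sharp Threshold for the Validity of
Mendelian Randomization after Association Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

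\begin{document}
\maketitle

\begin{abstract}
Jia and Chen showed that a Mendelian randomization (MR) test is distorted when an exposure--outcome pair is selected for its own observational association, and they proposed a decorrelated test. We ask what happens when selection uses the whole table of associations between $p$ exposures and $q$ outcomes. Under the causal null, this table is a spiked random matrix whose spike consists of the MR statistics themselves. We show that validity has a sharp threshold at $\kappa=q\,\lambda_{\max}(\Sigma_G\circ\Sigma_G)=1$, where $\Sigma_G$ is the covariance matrix that the instruments induce among the exposures. Below the threshold, unadjusted MR $p$-values remain asymptotically valid, down to Bonferroni levels, after every screen that does not use the signs of the genetic effects. This includes screens that report a single pair, and it holds for confounding of any strength. Above the threshold, when the genetic effects are spread over many exposures, an explicit spectral screen makes the conventional test report a false discovery with probability tending to one. In the absence of confounding it does the same to the decorrelated test, although every pairwise distortion tends to zero. For one instrument explaining a fraction $R^2$ of each exposure, the threshold is reached at about $R^{-4}$ candidate pairs.
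\end{abstract}

\section{Introduction}\label{sec:intro}

Mendelian randomization uses genetic variants as instruments to decide whether an association between an exposure and an outcome is causal \cite{DSE}. In a biobank the pair to be examined is often not fixed beforehand. An analyst computes the associations between a panel of biomarkers and a list of outcomes, inspects the resulting table, and passes a few pairs to MR.

Jia and Chen \cite{JC} observed that this workflow changes the null distribution of the MR statistic. The association estimator and the MR estimator of a pair have a nonzero asymptotic correlation $\rho$, and conditioning on the first shifts the second. Their statistic $U_2$ removes this correlation with the help of an external association estimate. It is valid after screens determined by the association statistic of the pair being tested. Without confounding, their formulas give $\rho^2=R^2$, the fraction of exposure variance explained by the instruments. Since this fraction is commonly small, one might conclude that screening matters little in practice and that $U_2$ deals with what remains.

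Both conclusions rest on the screen looking at one cell of the table at a time. An analyst may instead rank, cluster or factorize the table. Variants also commonly affect many traits in a panel, so a chance correlation between a variant and an outcome leaves a faint trace in a whole column. This raises the question studied here: how large can the table become before these traces can be assembled, without any access to genotypes, into a misleading screen?

Existing methods for inference after selection take one of two routes. Conditional methods derive the law of the test statistic under a specified rule \cite{FST,LSST}, including rules based on aggregated tests \cite{HMC}. Independent filtering \cite{BGH,Dai} and residualization \cite{JC,SV} make the test independent of the screening statistics. Neither route says when an unadjusted test survives all rules based on a growing table on which it depends.

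Our answer draws on spiked random matrices. Their spectral transition is due to Baik, Ben Arous and P\'ech\'e \cite{BBP}; see \cite{BGN} for rectangular matrices. Likelihood-ratio and second-moment arguments show that, for suitable priors, a subcritical spike cannot be detected reliably \cite{OMH,PWBM,Banks}. For heterogeneous rank-one models, thresholds and weighted spectral methods are studied in \cite{HYFB,BR,ZM,PKK,MKK,BCSvH}. With one instrument, the location of our threshold is the known threshold of weighted principal components. Failure of detection or of average recovery does not, however, imply validity after selection. It leaves open that a few coordinates of the spike can be predicted, and a screen would select exactly those.

We close this gap by bounding the relative error of the conditional tail probabilities for all pairs at once. The proof combines a second-moment bound for the likelihood with one coordinate pinned and Nelson's hypercontractive inequality \cite{Nelson}. We then prove a matching converse for any fixed number of instruments and heterogeneous effects. As the threshold is crossed, the worst-case familywise error jumps from the nominal level to one.

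Section~\ref{sec:problem} sets up the model and reduces the table to a spiked matrix. Section~\ref{sec:below} proves validity below the threshold, and Section~\ref{sec:above} constructs a misleading screen above it. Section~\ref{sec:size} evaluates the distortion in a simple case, and Section~\ref{sec:discussion} discusses implications and limitations. Proofs are in the appendices.

\section{The Problem When Screening a Table}\label{sec:problem}

\subsection{Structural model and MR statistics}

We take the structural model of \cite{JC} for $p$ exposures and $q$ outcomes, with all causal effects equal to zero:
\begin{equation}\label{eq:model}
X_j=\alpha_j^\top G+\Gamma_j^\top U+\varepsilon_{1j}\quad(j\le p),
\qquad
Y_k=\lambda_k^\top U+\varepsilon_{2k}\quad(k\le q).
\end{equation}
Here $G\in\R^K$ contains the instruments and $U\in\R^L$ the confounders. Let $\alpha$ and $\Gamma$ be the matrices with rows $\alpha_j^\top$ and $\Gamma_j^\top$, and put $d=q+L$. Limits are taken as $q\to\infty$ with $K$ fixed. All other quantities may vary with $q$.

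\begin{assumption}[Sampling and sign conditions]\label{ass:model}
\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em]
\item There are $n>d$ i.i.d.\ copies of $(G,\varepsilon_1,Y,U)$. The vector $G$ has mean zero, identity covariance and bounded fourth moments.
\item The vectors $G$, $\varepsilon_1$ and $(Y,U)$ are independent, and $\varepsilon_1\sim\Normal(0,I_p)$.
\item Either $(Y,U)$ or $G$ is Gaussian. The sample covariance matrix of $(Y,U)$ is nonsingular with probability tending to one.
\item We have $\alpha_j=s_j\alpha_j^0$ for fixed nonzero vectors $\alpha_j^0$. The signs $s_j$ are i.i.d.\ uniform on $\{-1,1\}$ and independent of the variables in (A1).
\end{enumerate}
\end{assumption}

The unit variances in (A2) fix the scale of the exposures. The first option in (A3) allows discrete genotypes, as in the simulations of \cite{JC}. The second allows any joint law of outcomes and confounders, for instance binary outcomes. Condition (A4) expresses that the screen is chosen without using the directions of the genetic effects. The screen may use $\alpha^0$ and $\Gamma$. Corollary~\ref{cor:valid} converts (A4) into statements about fixed signs.

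With $S_{AB}$ denoting a centered sample covariance with divisor $n$, define
\[
Z_k=\frac{\sqrt n\,S_{GY_k}}{\sqrt{S_{Y_kY_k}}}\in\R^K,
\qquad
T_{jk}=\frac{\alpha_j^\top Z_k}{\|\alpha_j\|},
\qquad
P_{jk}=2\Phi(-|T_{jk}|).
\]
Thus $T_{jk}$ is the fixed-effect inverse-variance weighted (IVW) statistic, in score form, with the SNP--exposure effects at their true values. Remark~\ref{rem:package} treats estimated effects.

Let $\Sigma_G=\alpha\alpha^\top$ and let $\circ$ denote the entrywise product. The threshold parameter is
\begin{equation}\label{eq:kappa}
\kappa=qv,
\qquad
v=\lambda_{\max}(\Sigma_G\circ\Sigma_G)
=\max_{\|B\|_F=1}\sum_{j=1}^p(\alpha_j^\top B\alpha_j)^2 .
\end{equation}
The last equality holds because $\Sigma_G\circ\Sigma_G$ is the Gram matrix of the matrices $\alpha_j\alpha_j^\top$. The value does not depend on the signs. For $K=1$ it is $\kappa=q\sum_j\alpha_j^4$. With small effects and $\Gamma=0$, this is to first order the sum of $\rho^4$ over all candidate pairs.

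\subsection{The association table as a spiked matrix}

Bold letters denote data matrices with $n$ rows and centered columns. Let $Q$ be the $n\times d$ matrix obtained by Gram--Schmidt orthonormalization of $\Xi=(\mathbf Y,\mathbf U)$. We always work on the event that $\Xi$ has full rank. Put
\[
z=\mathbf G^\top Q,\qquad H=zz^\top,\qquad
D=(\mathbf X-\mathbf U\Gamma^\top)^\top Q,\qquad
y_k=Q^\top\mathbf Y_k/\|\mathbf Y_k\| .
\]
Let $\cC$ be the $\sigma$-field generated by $\Xi^\top\Xi$, $\mathbf G^\top\mathbf G$, $H$ and the residual sums of squares $\|(I-QQ^\top)\mathbf X_j\|^2$, $j\le p$.

\begin{lemma}[Exact spiked representation]\label{lem:spike}
Under Assumption~\ref{ass:model}, the $y_k$ are $\cC$-measurable unit vectors and
\begin{equation}\label{eq:spike}
D=\alpha z+N,\qquad z=H^{1/2}W,\qquad Z_k=zy_k .
\end{equation}
Here $\cC$, $s$, $W$ and $N$ are independent, $W$ is uniform on the $K\times d$ matrices with orthonormal rows, and $N$ has i.i.d.\ $\Normal(0,1)$ entries. Moreover, $\|H/d-I\|=O_p(d^{-1/2})$.
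\end{lemma}

Appendix~\ref{app:spike} contains the proof. By \eqref{eq:spike}, predicting the MR statistics from the table amounts to estimating coordinates of a spike.

Let $\cF=\sigma(\cC,D)$. A \emph{screen} is a rule that chooses a set $\cS$ of pairs $(j,k)$ using $\cF$ and independent randomization. The matrix $Q^\top\Xi$ is the Cholesky factor of $\Xi^\top\Xi$, so $\cF$ determines $\mathbf X^\top Q$. It therefore contains all exposure--outcome slopes, correlations and classical $t$-statistics, their confounder-adjusted versions, and the correlations among the outcomes. A screen is \emph{two-sided} if it is unchanged when any exposure is multiplied by $-1$. At nominal level $a$, its Bonferroni error is
\[
\mathrm{FWER}(\cS)=\Prb\{P_{jk}\le a/|\cS|\text{ for some }(j,k)\in\cS\}.
\]
The multiplicity correction counts only the selected pairs.

\section{Validity below the Threshold}\label{sec:below}

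\begin{theorem}[Simultaneous conditional calibration]\label{thm:below}
Suppose Assumption~\ref{ass:model} holds and $\limsup dv<1$. Then there is $\eta>0$ such that
\[
\max_{j\le p,\;k\le q}\ \sup_{d^{-2}\le u\le1}
\left|\frac{\Prb(P_{jk}\le u\mid\cF)}{u}-1\right|=O_p(d^{-\eta}).
\]
The same holds if $s$ has any law that is invariant under $s\mapsto-s$ and gives each sign pattern probability $O(2^{-p})$.
\end{theorem}

We prove this in Appendix~\ref{app:below}. When $L=o(q)$ the condition is $\limsup\kappa<1$. There is no restriction on $p$, on the strength of confounding or on the correlations among outcomes beyond (A3). The sample size need only exceed $d$.

\begin{corollary}[Validity after every screen]\label{cor:valid}
Under the conditions of Theorem~\ref{thm:below}, the following hold for every sequence of screens.
\begin{enumerate}[label=(\roman*)]
\item If $\cS$ is nonempty, the expected proportion of selected pairs with $P_{jk}\le a$ tends to $a$. In particular, if one pair is selected, its $p$-value is asymptotically uniform.
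\item We have $\limsup\mathrm{FWER}(\cS)\le a$.
\item For each $\delta>0$, the fraction of fixed sign patterns under which $\mathrm{FWER}(\cS)>a+\delta$ tends to zero.
\item If $\Gamma=0$ and the screen is two-sided, (i) and (ii) hold for every fixed sign pattern.
\end{enumerate}
\end{corollary}

\begin{remark}[Package-style statistics]\label{rem:package}
Parts (i) and (ii) persist if the $|T_{jk}|$ are changed by $o_p(1/\sqrt{\log d})$ uniformly. Since $\max_k\|Z_k\|=O_p(\sqrt{\log d})$, this allows SNP--outcome $t$-statistics in place of $Z_k$. It also allows estimated weight directions that lie uniformly within $o_p(1/\log d)$ of $\pm\alpha_j/\|\alpha_j\|$, which is automatic for $K=1$.
\end{remark}

\begin{remark}[Validity without independence]
Take $K=1$, $L=0$, $\alpha_j^2=h/q$ and $p\to\infty$. Then $\|Dz^\top\|^2/(p\|z\|^2)\to1+h$ in probability, whereas the limit is $1$ if $z$ is replaced by an independent copy. The table and the vector of MR statistics are therefore far from independent even when $\kappa<1$. Theorem~\ref{thm:below} is not an instance of independent filtering.
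\end{remark}

\section{Failure above the Threshold}\label{sec:above}

\subsection{A spectral screen}

\begin{assumption}[Diffuse effects and distinct outcomes]\label{ass:diffuse}
For a constant $C$:
\begin{enumerate}[label=(B\arabic*),leftmargin=2.6em]
\item $L=o(q)$, $p\le Cq$, $\max_j\|\alpha_j\|^2\le C/q$ and $\sum_j\alpha_j\alpha_j^\top\succeq I/C$.
\item With probability tending to one, all sample correlations between distinct outcomes are at most $1-1/C$.
\end{enumerate}
\end{assumption}

Under (B1) every first-stage $R^2$ is $O(1/q)$. Let $Q_Y$ consist of the first $q$ columns of $Q$. Then $\mathbf X^\top Q_Y$ is the association table after whitening the outcomes. The last $L$ coordinates of $y_k$ vanish, and in this section we regard $y_k$ as a vector in $\R^q$. Let $\Pi$ be the orthogonal projection of $\R^p$ onto the complement of the column space of $\Gamma$, and put
\begin{equation}\label{eq:weights}
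b_j=\sqrt q\,\alpha_j^0,\quad h_j=\|b_j\|^2,\quad c=\kappa^{-3/4},\quad
w_j=\frac{c}{1+ch_j},\quad \Lambda=I+\frac cq\sum_jb_jb_j^\top .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1. Spectral screen.}
\begin{enumerate}[leftmargin=2em]
\item Form $\tilde D=\Pi\mathbf X^\top Q_Y+(I-\Pi)N'$, where $N'$ is an independent standard Gaussian matrix. Denote its rows by $\tilde D_j^\top$.
\item Choose $\hat V$ uniformly among the maximizers, over $V\in\R^{K\times q}$ with $\|V\|_F=1$, of
\[
\frac1q\sum_jw_j(b_j^\top V\tilde D_j)^2-\tr(V^\top\Lambda V).
\]
\item For each row $\hat V_i^\top$ of $\hat V$, let $\hat k_i$ maximize $|\hat V_i^\top y_k|$.
\item Let $\mathcal J$ be a set of $K$ exposures maximizing $|\det(b_j)_{j\in\mathcal J}|$. Select $\cS=\mathcal J\times\{\hat k_1,\dots,\hat k_K\}$.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm uses neither the genotypes nor the values of the confounders. Step 2 is an eigenvector computation, with weights in the spirit of \cite{HYFB,PKK}. For one instrument, equal effect sizes and $\Gamma=0$, no parameter is needed: the screen picks the outcome with the largest loading on the leading singular vector of the whitened table.

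\begin{theorem}[A misleading screen]\label{thm:above}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:diffuse} hold and $\liminf\kappa>1$. Algorithm 1 selects at most $K^2$ pairs, and for some $c_0>0$,
\[
\Prb\Big\{\max_{(j,k)\in\cS}|T_{jk}|\ge c_0\sqrt{\log q}\Big\}\to1 .
\]
If $\Gamma=0$, the screen is two-sided and the conclusion holds for every fixed sign pattern.
\end{theorem}

Appendix~\ref{app:above} gives the proof. Together with Corollary~\ref{cor:valid}(i)--(ii), the theorem yields the main conclusion.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Under Assumptions~\ref{ass:model} and~\ref{ass:diffuse},
\[
\sup_{\text{screens}}\mathrm{FWER}(\cS)\longrightarrow
\begin{cases}
a,&\limsup\kappa<1,\\
1,&\liminf\kappa>1 .
\end{cases}
\]
\end{corollary}

\subsection{The decorrelated statistic}

For a given pair, the feasible statistic of \cite{JC} is
\[
U_2=\frac{\hat\theta-\hat r(\hat\beta_{XY}-\hat\beta_{XY}^{(s)})}{\sqrt{\hat V_1/n}},
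\qquad \hat r=\frac{\hat\omega_{12}}{\hat\omega_{11}},
\qquad \hat V_1=\hat\omega_{22}+\Big(\frac nm-1\Big)\frac{\hat\omega_{12}^2}{\hat\omega_{11}} .
\]
In this notation, which is theirs, $\hat\theta$ is the IVW estimator, $\hat\beta_{XY}$ is the least-squares slope, and $\hat\beta_{XY}^{(s)}$ is an external slope based on $m$ observations. The $\hat\omega$'s are the empirical covariances of the influence functions of $\hat\beta_{XY}$ and $\hat\theta$. Since our instruments are standardized, we use equal IVW weights.

\begin{proposition}[Pairwise decorrelation does not help]\label{prop:U2}
In Theorem~\ref{thm:above}, let $\Gamma=0$ and fix the signs. Suppose $n/(q\log q)\to\infty$, $n/m=O(1)$, and $G$ and the standardized outcomes have bounded eighth moments. Suppose the external slopes are independent of the main sample and $\sqrt m\,\hat\beta^{(s)}_{X_jY_k}/\mathrm{sd}(Y_k)$ is tight uniformly in $(j,k)$. Then $U_2=T_{jk}+o_p(\sqrt{\log q})$ on the selected pairs. Hence the Bonferroni procedure based on $U_2$ also has familywise error tending to one.
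\end{proposition}

The proof is in Appendix~\ref{app:props}. The proposition does not contradict \cite{JC}, whose theorems concern screens determined by the pair's own association statistic. It shows that this restriction cannot be dropped.

\section{Size of the Distortion}\label{sec:size}

Theorem~\ref{thm:above} selects the most extreme outcome. The distortion is also substantial when a fixed fraction of outcomes is selected. For a standard bivariate normal vector $(\zeta_1,\zeta_2)$ with correlation $\rho$, the selected type I error of \cite{JC} at zero population association and screening threshold $t$ is
\[
\alpha_{\mathrm{sel}}(\rho)=\Prb\big\{|\zeta_2|>\Phi^{-1}(1-a/2)\,\big|\,|\zeta_1|>t\big\}.
\]

\begin{proposition}[Effective correlation]\label{prop:rho}
Under Assumption~\ref{ass:model}, let $K=1$, $L=0$, $\alpha_j^2=h/q$ with $h$ fixed, and $\kappa\to\kappa_*\in(0,\infty)$. Let $\hat V$ be the leading right singular vector of $D$, and select outcome $k$ when $\sqrt q\,|\hat V^\top y_k|>t$. The type I error of the MR test, conditional on selection of a given outcome, tends to $\alpha_{\mathrm{sel}}(\rho_*)$, where
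\[
\rho_*^2=\frac{(\kappa_*-1)_+}{\kappa_*+h}.
\]
\end{proposition}

This follows from Lemma~\ref{lem:spike} and the overlap formula of \cite{BGN}; see Appendix~\ref{app:props}. Table~\ref{tab:size} compares the pairwise and spectral screens when each passes 5\% of the outcomes. An instrument explaining half a percent of each exposure raises the error to $0.053$ under the first and to about $0.41$ under the second.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha_j^2\approx R^2$ & $\kappa$ & $\rho_*^2$ & Pairwise screen & Spectral screen\\
\midrule
0.002 & 1    & 0    & 0.051 & 0.05\\
0.003 & 2.25 & 0.33 & 0.052 & 0.23\\
0.005 & 6.25 & 0.60 & 0.053 & 0.41\\
0.010 & 25   & 0.80 & 0.055 & 0.58\\
\bottomrule
\end{tabular}
\caption{Conditional type I error for $p=q=500$, $a=0.05$ and $t=1.96$. The last two columns are rounded values of the limiting formulas $\alpha_{\mathrm{sel}}(R)$ and $\alpha_{\mathrm{sel}}(\rho_*)$. They are not simulation results.}
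\label{tab:size}
\end{table}

\section{Discussion}\label{sec:discussion}

A small first-stage $R^2$ does not by itself make screening safe. The relevant quantity combines instrument strength with the number of outcomes and with the number of exposures that share the instruments. It can be estimated from SNP--exposure effects and residual exposure variances, and it does not involve the sample size. A larger cohort therefore does not remove the problem.

When $\kappa>1$, one precaution is to screen on associations adjusted for the instruments. With Gaussian errors, the partial covariances of the phenotypes given $G$ are independent of the SNP--outcome regression coefficients. This returns the analysis to the setting of independent filtering \cite{BGH,Dai}.

The information available to the screen matters. If the signs are known, there is no threshold: for $K=1$, the statistic $\alpha^\top Dy_k$ has squared correlation $\|\alpha\|^2/(1+\|\alpha\|^2)$ with $Z_k$. If the screen also uses covariances among exposures, Theorem~\ref{thm:below} applies under the stronger condition $\limsup nv<1$. To see this, append independent Gaussian coordinates with zero loadings to $U$ until $d=n-1$.

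The results have several limits. They concern the global causal null, and outcomes that are truly affected by the instruments could reveal the signs. The number of instruments is fixed, and non-genetic correlation among exposures enters only through $U$. The converse requires diffuse effects, so we do not claim that $\kappa>1$ is harmful when it is produced by a few exposures. The critical case $\kappa=1$ is left open, as is the worst case among screens that pass a fixed fraction of outcomes above the threshold.

\appendix

\section{Proof of Lemma~\ref{lem:spike}: The Spiked Representation}\label{app:spike}

Let $\mathbf E$ be the data matrix of $\varepsilon_1$. Model \eqref{eq:model} gives $D=\alpha z+N$ with $N=\mathbf E^\top Q$. Since $\mathbf Y_k$ lies in the range of $Q$, the vector $y_k$ has unit length and $zy_k=\mathbf G^\top\mathbf Y_k/\|\mathbf Y_k\|=Z_k$. It is a function of $\Xi^\top\Xi$ because $Q^\top\Xi$ is.

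Given $(\Xi^\top\Xi,\mathbf G^\top\mathbf G)$, the law of $z$ is invariant under right multiplication by orthogonal matrices. Indeed, if $(Y,U)$ is Gaussian, then $Q$ is a uniform frame in the space of centered vectors, independent of $\Xi^\top\Xi$ and $\mathbf G$. If $G$ is Gaussian, then given $\Xi$ the matrix $z$ is standard Gaussian and independent of $\mathbf G^\top\mathbf G-H$. In both cases $z=H^{1/2}W$ with $W$ uniform and independent of $(\Xi^\top\Xi,\mathbf G^\top\mathbf G,H)$ and of $s$.

Given $(\mathbf G,\Xi,s)$, the matrix $N$ is standard Gaussian and independent of the residual sums of squares. These are independent noncentral $\chi^2_{n-1-d}$ variables with noncentralities $\alpha_j^\top(\mathbf G^\top\mathbf G-H)\alpha_j$, which depend on neither $s$ nor $W$. This proves the independence statement.

Finally, for a unit vector $w$ we have $w^\top Hw=g^\top QQ^\top g$, where $g$ has i.i.d.\ coordinates distributed as $w^\top G$ and is independent of $Q$. This quadratic form has mean $d$ and variance $O(d)$, which gives the last claim.\qed

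\section{Proofs of Theorem~\ref{thm:below} and Corollary~\ref{cor:valid}: Validity below the Threshold}\label{app:below}

Condition on $\cC$. By Lemma~\ref{lem:spike} we may assume $\|H/d-I\|\le d^{-1/3}$. All bounds below are uniform on this event.

\subsection{The law of $Z_k$ before seeing the table}

The vector $Wy_k$ is distributed as the first $K$ coordinates of a uniform unit vector in $\R^d$. Hence $Z_k$ has density
\[
f(t)=\frac{\Gamma(d/2)}{\pi^{K/2}\Gamma\{(d-K)/2\}}(\det H)^{-1/2}(1-t^\top H^{-1}t)_+^{(d-K-2)/2},
\]
where $\Gamma(\cdot)$ is the gamma function. Expanding the logarithm and using the standard spherical tail bound gives
\begin{equation}\label{eq:prior}
f(t)=\phi_K(t)\{1+O(d^{-1/4})\}\ \text{ for }\|t\|\le\log d,
\qquad
\Prb(\|Z_k\|>\log d)\le2Ke^{-\log^2d/(4K)},
\end{equation}
with $\phi_K$ the standard normal density. A union bound then shows that
\begin{equation}\label{eq:max}
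\Prb\big(\max_k\|Z_k\|\le\sqrt{3\log d}\big)\to1 .
\end{equation}
Neither statement uses the condition on $v$.

\subsection{An orthogonal integral}

Let $V_d$ be the upper left $K\times K$ block of a Haar orthogonal matrix of order $d$, and put $\Psi_d(A)=\E\exp\tr(AV_d)$. This function depends only on the singular values of $A$. It is even and convex in each of them, and hence nondecreasing in each.

\begin{lemma}\label{lem:haar}
For $d>K$ and $x=\|A\|_F^2/\{2(d-K)\}$,
\[
\Psi_{d-1}(A)\le e^x,\qquad \Psi_{d-1}(A)-\Psi_d(A)\le\frac{xe^x}{d-K}.
\]
\end{lemma}

\begin{proof}
James's formula \cite[Theorem 7.4.1]{Muirhead} states that
\[
\Psi_d(A)=\sum_{i\ge0}\frac1{i!}\sum_{\nu\vdash i}\frac{C_\nu(AA^\top/4)}{(d/2)_\nu},
\qquad
(b)_\nu=\prod_{l=1}^K\prod_{r=0}^{\nu_l-1}\Big(b-\frac{l-1}2+r\Big).
\]
The inner sum runs over partitions with at most $K$ parts. The zonal polynomials $C_\nu$ are nonnegative on positive semidefinite matrices and satisfy $\sum_{\nu\vdash i}C_\nu(B)=(\tr B)^i$. Each of the $i$ factors of $((d-1)/2)_\nu$ is at least $(d-K)/2$. The terms of degree $i$ in $\Psi_{d-1}$ therefore sum to at most $x^i/i!$. Passing from $d-1$ to $d$ adds $1/2$ to each factor, which reduces such a term by a fraction at most $i/(d-K)$. Summing over $i$ gives both bounds.
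\end{proof}

\subsection{A second moment with one coordinate pinned}

Let $\E_0$ and $\|\cdot\|_r$ refer to the law under which $D$ has i.i.d.\ standard normal entries. For a matrix $\mu$ put $\ell_\mu(D)=\exp(\langle\mu,D\rangle-\|\mu\|_F^2/2)$, and define
\[
\cL(D)=\E\,\ell_{\alpha z}(D),\qquad \cL_{k,t}(D)=\E\{\ell_{\alpha z}(D)\mid Z_k=t\},
\]
where the expectations are over $(s,W)$ with $D$ held fixed. By Bayes' formula, $Z_k$ has density $f(t)\cL_{k,t}/\cL$ given $\cF$.

Fix $\varrho<1$ and $\bar\kappa<1$ such that eventually $dv/\varrho^4\le\bar\kappa$. Define $\cL^+$ and $\cL^+_{k,t}$ in the same way, with the stronger signal $\alpha z/\varrho$.

\begin{lemma}\label{lem:pinned}
Uniformly in $k$ and $\|t\|\le\log d$, we have $\|\cL^+_{k,t}-\cL^+\|_2^2=O(d^{-1}\log^4d)$.
\end{lemma}

\begin{proof}
We use $\E_0\ell_\mu\ell_{\tilde\mu}=e^{\langle\mu,\tilde\mu\rangle}$. For two independent signals $\alpha z/\varrho$ and $\tilde\alpha\tilde z/\varrho$, the inner product is $\tr(O\tilde zz^\top)$, where
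\[
O=\varrho^{-2}\sum_js_j\tilde s_j\,\alpha_j^0\alpha_j^{0\top}.
\]
Put $A=H^{1/2}OH^{1/2}$. If $\tilde W$ is uniform, then $\tilde WW^\top$ is distributed as $V_d$ for every fixed $W$. Consequently
\[
\E_0(\cL^+)^2=\E_0\cL^+\cL^+_{k,t}=\E\Psi_d(A).
\]
Given $Z_k=t$, we have $z=ty_k^\top+H_t^{1/2}W_*$, where $H_t=H-tt^\top$ and $W_*$ is a uniform frame in $y_k^\perp$. Hence
\[
\E_0(\cL^+_{k,t})^2=\E\big\{e^{t^\top Ot}\,\Psi_{d-1}(H_t^{1/2}OH_t^{1/2})\big\}
\le\E\big\{\cosh(t^\top Ot)\,\Psi_{d-1}(A)\big\}.
\]
Here we used that $O$ and $-O$ have the same law. We also used that $H_t^{1/2}H^{-1/2}$ is a contraction, so the singular values of $H_t^{1/2}OH_t^{1/2}$ are at most those of $A$. Lemma~\ref{lem:haar} now gives
\[
\|\cL^+_{k,t}-\cL^+\|_2^2\le\E\Big[\Big\{\cosh(t^\top Ot)-1+\frac{x}{d-K}\Big\}e^x\Big].
\]
Let $\xi=d\|O\|_F^2$. Then $x\le\{1+o(1)\}\xi/2$ and $(t^\top Ot)^2\le\xi d^{-1}\log^4d$. Since $\cosh y-1\le y^2e^{y^2/2}$, the right side is at most
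\begin{equation}\label{eq:xi}
O(d^{-1}\log^4d)\;\E\big[\xi e^{\{1+o(1)\}\xi/2}\big].
\end{equation}
For uniform signs, \eqref{eq:kappa} implies $\E e^{\langle O,B\rangle}\le\exp\{v\|B\|_F^2/(2\varrho^4)\}$. Averaging over $B$ with i.i.d.\ $\Normal(0,\theta d)$ entries yields
\[
\E e^{\theta\xi/2}\le(1-\theta\bar\kappa)^{-K^2/2},\qquad 0<\theta<1/\bar\kappa .
\]
Taking $\theta>1$ shows that the expectation in \eqref{eq:xi} is bounded. For the other sign laws allowed in Theorem~\ref{thm:below}, this expectation grows by at most a constant factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

Summing Lemma~\ref{lem:pinned} over $q$ outcomes does not give a vanishing bound. We need a moment of order greater than two, and the stronger signal provides one. Consider the Ornstein--Uhlenbeck operator
\[
(\mathsf T_\varrho g)(D)=\E\,g\big(\varrho D+\sqrt{1-\varrho^2}\,N'\big),
\]
with $N'$ standard Gaussian. Nelson's inequality \cite{Nelson} states that $\|\mathsf T_\varrho g\|_r\le\|g\|_2$ for $r=1+\varrho^{-2}>2$. A Gaussian integral shows that $\mathsf T_\varrho\ell_{\mu/\varrho}=\ell_\mu$. Therefore
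\[
\|\cL_{k,t}-\cL\|_r\le\|\cL^+_{k,t}-\cL^+\|_2=O(d^{-1/2}\log^2d).
\]
Define
\[
\Delta=\int_{\|t\|\le\log d}\max_k\Big|\frac{\cL_{k,t}}{\cL}-1\Big|\,dt .
\]
The true law of $D$ has density $\cL$ with respect to the standard Gaussian law. Hence
\[
\E\Delta=\int_{\|t\|\le\log d}\E_0\max_k|\cL_{k,t}-\cL|\,dt
=O\big(q^{1/r}d^{-1/2}\log^{K+2}d\big).
\]
As $q\le d$ and $r>2$, this is bounded by a negative power of $d$.

Let $w$ be a unit vector, let $u\in[d^{-2},1]$, and put $\tau=\Phi^{-1}(1-u/2)\le2\sqrt{\log d}$. On the set $B=\{t:|w^\top t|\ge\tau,\ \|t\|\le\log d\}$, equation \eqref{eq:prior} and Mills' ratio give $\sup_Bf=O(e^{-\tau^2/2})=O\{(1+\tau)u\}$. Thus
\[
\Big|\Prb(Z_k\in B\mid\cF)-\int_Bf\Big|\le\Delta\sup_Bf=O(u\Delta\sqrt{\log d}),
\qquad \int_Bf=u\{1+O(d^{-1/4})\}.
\]
By \eqref{eq:prior} and Markov's inequality, $\sum_k\Prb(\|Z_k\|>\log d\mid\cF)=O_p(d^{-3})$. These bounds are uniform in $k$, $w$ and $u$. Taking $w=\alpha_j^0/\|\alpha_j^0\|$ completes the proof.\qed

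\subsection{Proof of Corollary~\ref{cor:valid} and Remark~\ref{rem:package}}

Condition on $\cF$ and the randomization, so that $\cS$ is fixed. Part (i) follows by averaging Theorem~\ref{thm:below} over $\cS$ and applying bounded convergence. For (ii), if $a/|\cS|\ge d^{-2}$, a union bound gives conditional error at most $a+o_p(1)$. Otherwise a rejection requires $\max_k\|Z_k\|\ge\{2-o(1)\}\sqrt{\log d}$, which has vanishing probability by \eqref{eq:max}. Moving a threshold $\tau\le2\sqrt{\log d}$ by $o(1/\sqrt{\log d})$ changes $\Phi(-\tau)$ by a factor $1+o(1)$, so the same argument proves Remark~\ref{rem:package}.

For (iii), the map $(s,W)\mapsto(-s,-W)$ preserves $D$ and every $P_{jk}$. The set of exceptional patterns is therefore symmetric. Suppose its fraction stayed bounded below along a subsequence. The uniform law on it would then be covered by Theorem~\ref{thm:below}, and (ii) for that law would give a contradiction.

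For (iv), when $\Gamma=0$, changing the signs of both $s_j$ and $\varepsilon_{1j}$ changes only the sign of $X_j$. The error probabilities of a two-sided screen are therefore the same for all patterns.\qed

\section{Proof of Theorem~\ref{thm:above}: Failure above the Threshold}\label{app:above}

\subsection{Reduction and notation}

In this appendix $z=\mathbf G^\top Q_Y$ and $H=zz^\top$. As in Lemma~\ref{lem:spike}, $z=H^{1/2}W$, where $W$ is uniform and independent of $H$, $s$ and the $y_k$, and $H/q\to I$ in probability. Since $\Pi\Gamma=0$,
\[
\tilde D=D^\circ-(I-\Pi)\alpha z,\qquad D^\circ=\alpha z+N^\circ,
\]
where $N^\circ=\Pi\mathbf E^\top Q_Y+(I-\Pi)N'$ is standard Gaussian and independent of $z$, $s$ and the $y_k$. The random signs give
\[
\E\|(I-\Pi)\alpha\|_F^2=\sum_j(I-\Pi)_{jj}\|\alpha_j\|^2\le CL/q .
\]
Hence
\begin{equation}\label{eq:perturb}
\|\tilde D-D^\circ\|_F=o_p(\sqrt q).
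\end{equation}

Identify $V\in\R^{K\times q}$ with a vector in such a way that $(b\otimes x)^\top V=b^\top Vx$. With $D^\circ$ in place of $\tilde D$, the quadratic form in Algorithm 1 has matrix
\[
M=\frac1q\sum_jw_j(b_j\otimes D_j^\circ)(b_j\otimes D_j^\circ)^\top-\Lambda\otimes I .
\]
Condition on $z$, and use an orthonormal basis of $\R^q$ that begins with the rows of $W$. In this basis $D_j^\circ=(x_j,g_j)$, where
\[
x_j=s_j(H/q)^{1/2}b_j+\Normal(0,I_K),\qquad g_j\sim\Normal(0,I_{q-K}),
\]
and all these vectors are independent. Put $\eta_j=\sqrt{w_j/q}\,b_j\otimes x_j$ and $\xi_j=\sqrt{w_j/q}\,b_j\otimes g_j$. The blocks of $M$ are
\[
M_{11}=\sum_j\eta_j\eta_j^\top-\Lambda\otimes I,\qquad
M_{12}=\sum_j\eta_j\xi_j^\top,\qquad
M_{22}=\sum_j\xi_j\xi_j^\top-\Lambda\otimes I .
\]

Let $A_j=b_jb_j^\top$ and $\cT(B)=q^{-1}\sum_jA_j\tr(A_jB)$. The map $\cT$ preserves the positive semidefinite order. By \eqref{eq:kappa}, its largest eigenvalue is $\kappa$, which is bounded under (B1). Our choice of $c$ gives
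\[
c^2\kappa=\kappa^{-1/2}<1<\kappa^{1/4}=c\kappa,
\]
with both inequalities holding uniformly for large $q$. The first will make $M_{22}$ negative definite, and the second will give $M$ a positive eigenvalue. The matrix $B_0=\sum_{i\ge0}(c^2\cT)^i(I)$ is positive definite and bounded, and it satisfies $B_0-c^2\cT(B_0)=I$.

\subsection{The noise block}

\begin{lemma}\label{lem:bulk}
There is $\delta>0$ such that $M_{22}\preceq-\delta I$ with probability tending to one.
\end{lemma}

\begin{proof}
We use \cite[Theorem 2.1]{BBvH} together with Lehner's formula \cite{Lehner}, in the form \cite[(1.6)]{BCSvH}. Let $\cX$ be a symmetric Gaussian matrix of order $n_0$, and put $\cX_0=\cX-\E\cX$. Let $\sigma^2=\|\E\cX_0^2\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. For any fixed $Z\succ0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:lehner}
\lambda_{\max}(\cX)\le\lambda_{\max}\big(\E\cX+Z^{-1}+\E\cX_0Z\cX_0\big)
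+C'\big\{\sqrt{\nu\sigma}\,(\log n_0)^{3/4}+\nu t\big\},
\end{equation}
where $C'$ is universal.

Let $\Theta$ have rows $q^{-1/2}(b_j\otimes g_j)^\top$, and take
\[
\cX=\begin{pmatrix}-\Lambda\otimes I&\Theta^\top\\ \Theta&-\diag(1/w_j)\end{pmatrix}.
\]
Here $n_0=O(q)$, $\sigma=O(1)$ and $\nu=O(q^{-1/2})$. The error term in \eqref{eq:lehner} is thus $o(1)$ for $t=\log q$. For a small constant $\theta>0$ choose
\[
Z=\diag\{(I+\theta B_0)\otimes I,\ \diag(\zeta_j)\},\qquad
\zeta_j^{-1}=c^{-1}-\theta\,b_j^\top B_0b_j-\theta^2 .
\]
The matrix on the right of \eqref{eq:lehner} is then block diagonal. Since $1/w_j=1/c+h_j$, its second block is diagonal with entries
\[
\zeta_j^{-1}-c^{-1}-h_j+\frac{q-K}{q}(h_j+\theta\,b_j^\top B_0b_j)\le-\theta^2 .
\]
We have $\zeta_j=c+c^2\theta\,b_j^\top B_0b_j+O(\theta^2)$. The first block is therefore the Kronecker product with $I$ of
\[
(I+\theta B_0)^{-1}-\Lambda+\frac1q\sum_j\zeta_jA_j
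=-\theta B_0+\theta c^2\cT(B_0)+O(\theta^2)=-\theta I+O(\theta^2).
\]
For small $\theta$ it follows that $\cX\preceq-(\theta^2/2)I$ with probability tending to one. The quadratic form of $\cX$ at the vector $(x,\diag(w_j)\Theta x)$ equals $x^\top M_{22}x$, which proves the lemma.
\end{proof}

Work on the event of Lemma~\ref{lem:bulk}. Put $\cR=-M_{22}^{-1}$, and let $J$ be the $p\times p$ matrix with entries $J_{jl}=1\{j=l\}+\xi_j^\top\cR\xi_l$. Since $\sum_j\xi_j\xi_j^\top\preceq\Lambda\otimes I$, we have $\|J\|\le1+\|\Lambda\|/\delta$.

\begin{lemma}\label{lem:diag}
We have $\min_jw_jJ_{jj}\ge c-o_p(1)$.
\end{lemma}

\begin{proof}
For a matrix made of $K\times K$ blocks of order $q-K$, let $\tau(\cdot)$ be the $K\times K$ matrix of block traces divided by $q$. Put $F=\tau(\cR)$. Since $\Lambda^{-1}\otimes I\preceq\cR\preceq I/\delta$, both $F$ and $F^{-1}$ are bounded.

Let $\cR_j=(-M_{22}+\xi_j\xi_j^\top)^{-1}$. This matrix is a function of $(g_l)_{l\ne j}$, has norm at most $1/\delta$, and differs from $\cR$ by a matrix of rank one. Thus $\tau(\cR_j)=F+O(1/q)$. The Sherman--Morrison formula gives
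\[
\xi_j^\top\cR=J_{jj}\,\xi_j^\top\cR_j,\qquad J_{jj}=(1-\xi_j^\top\cR_j\xi_j)^{-1}.
\]
For a fixed matrix $B$ of bounded norm, $q^{-1}(g_j^\top Bg_j-\tr B)$ exceeds $q^{-1/4}$ in absolute value with probability $o(1/q)$. Apply this to the blocks of $\cR_j$ on the event $\{\|\cR_j\|\le1/\delta\}$, which is independent of $g_j$. A union bound gives, uniformly in $j$,
\[
q\,\tau(\xi_j\xi_j^\top\cR_j)=w_jA_jF+o_p(1),\qquad
\xi_j^\top\cR_j\xi_j=w_j\tr(A_jF)+o_p(1).
\]
Apply $\tau$ to the identity $(\Lambda\otimes I)\cR-\sum_j\xi_j\xi_j^\top\cR=I$ and multiply on the right by $F^{-1}$. This yields
\begin{equation}\label{eq:dyson}
\Lambda=F^{-1}+\frac1q\sum_jw_jJ_{jj}A_j+o_p(1).
\end{equation}

Write $F=I+F_1$. The convex function $x\mapsto w_j/(1-x)$ on $x<1$ lies above its tangent at $x=w_jh_j$. Since $1-w_jh_j=w_j/c$, this gives
\begin{equation}\label{eq:tangent}
w_jJ_{jj}\ge c+c^2\tr(A_jF_1)-o_p(1).
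\end{equation}
Insert \eqref{eq:tangent} and $F^{-1}\succeq I-F_1$ into \eqref{eq:dyson}. By the definition of $\Lambda$, we obtain $F_1\succeq c^2\cT(F_1)-\epsilon I$ with $0\le\epsilon=o_p(1)$. Iterating this inequality and using $c^2\kappa<1$ gives $F_1\succeq-\epsilon B_0$. The lemma now follows from \eqref{eq:tangent}.
\end{proof}

\subsection{The leading eigenvector}

Let $B$ attain the maximum in \eqref{eq:kappa}, and put $\chi_j=\sqrt{w_j/q}\,b_j^\top Bx_j$. The quadratic form of the Schur complement $M_{11}+M_{12}\cR M_{21}$ at $B$ equals
\[
\chi^\top J\chi-\tr(B^\top\Lambda B).
\]
The $\chi_j$ are independent, symmetric and independent of $J$. They satisfy $\E\chi_j^4=O(q^{-2})$ and
\[
\E\chi_j^2=\frac{w_j}{q}\big\{(b_j^\top Bb_j)^2+\|B^\top b_j\|^2+o_p(1)\big\}.
\]
Given $J$, the variance of $\chi^\top J\chi$ is $O(q^{-2}\|J\|_F^2)=O(1/q)$. By Lemma~\ref{lem:diag}, the quadratic form is therefore at least
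\[
\frac cq\sum_j\big\{(b_j^\top Bb_j)^2+\|B^\top b_j\|^2\big\}
-1-\frac cq\sum_j\|B^\top b_j\|^2-o_p(1)=c\kappa-1-o_p(1).
\]
Hence $\lambda_{\max}(M)>0$ with probability tending to one.

By Chebyshev's inequality, $\sum_j\|\eta_j\|^2$ is bounded by a constant with probability tending to one. Since also $\|\sum_j\xi_j\xi_j^\top\|\le\|\Lambda\|$, we get $\|M\|\le C_1$ for a constant $C_1$. By \eqref{eq:perturb}, replacing $D^\circ$ with $\tilde D$ changes $M$ by $o_p(1)$ in norm. The first block of $\hat V$ has norm $\beta=\|W\hat V^\top\|_F$. Consequently
\[
-o_p(1)\le\hat V^\top M\hat V\le-\delta(1-\beta^2)+3C_1\beta .
\]
Thus, for some $\delta'>0$ and with probability tending to one,
\begin{equation}\label{eq:overlap}
\|z\hat V^\top\|_F\ge\delta'\sqrt q .
\end{equation}

\subsection{From the eigenvector to a false discovery}

Now condition only on $H$, $s$ and the $y_k$. For every orthogonal $\Omega$, the pair $(z\Omega,\tilde D\Omega)$ has the same law as $(z,\tilde D)$. The same is then true of $(z\Omega,\hat V\Omega)$ and $(z,\hat V)$.

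For each nonzero row of $\hat V$, the direction $u_i=\hat V_i/\|\hat V_i\|$ is therefore uniform on the sphere. By (B2) the $y_k$ are uniformly separated. Sudakov's minoration and Gaussian concentration \cite{Vershynin} give, with probability tending to one,
\[
|u_i^\top y_{\hat k_i}|=\max_k|u_i^\top y_k|\ge c_1\sqrt{(\log q)/q}.
\]
Decompose
\begin{equation}\label{eq:decomp}
Z_k=(zu_i)(u_i^\top y_k)+z(I-u_iu_i^\top)y_k .
\end{equation}
Given $u_i$, the law of $z$ is invariant under rotations that fix $u_i$, and $\hat k_i$ is determined. At $k=\hat k_i$, the last term of \eqref{eq:decomp} therefore has second moment at most $\tr H/(q-1)$, so it is $O_p(1)$. By \eqref{eq:overlap}, some row satisfies $\|zu_i\|\ge\delta'\sqrt{q/K}$. It follows that $\max_i\|Z_{\hat k_i}\|\ge c_2\sqrt{\log q}$ with probability tending to one.

Finally, the Cauchy--Binet formula and (B1) give $|\det(b_j)_{j\in\mathcal J}|^2\ge(q/C)^K/p^K\ge C^{-2K}$. The vectors $b_j$ are bounded, so the smallest singular value of $(b_j)_{j\in\mathcal J}$ is bounded below. Hence $\max_{j\in\mathcal J}|T_{jk}|\ge c_3\|Z_k\|$ for all $k$, which proves the main claim.

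If $\Gamma=0$, then $\Pi=I$ and the quadratic form is unchanged by a change of sign of any exposure. The last claim follows as in Corollary~\ref{cor:valid}(iv).\qed

\section{Proofs of Propositions~\ref{prop:U2} and~\ref{prop:rho}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:U2}}

Scale the outcomes to unit variance and fix $j\in\mathcal J$. The determinant bound above shows that $\|\alpha_j\|\asymp q^{-1/2}$. By Chebyshev's inequality and $q/n\to0$, all sample moments of $(G,X_j,Y_k)$ of degree at most four are consistent, uniformly in $k$. The vector $\hat\alpha_j$ of marginal SNP--exposure slopes equals $\alpha_j+O_p(n^{-1/2})=\alpha_j+o_p(\|\alpha_j\|)$. With \eqref{eq:max}, this gives uniformly in $k$
\[
\sqrt n\,\|\alpha_j\|\,\hat\theta=T_{jk}+o_p(\sqrt{\log q}),
\qquad \hat\theta=O_p\big(\sqrt{q\log q/n}\big)=o_p(1).
\]
In centered variables, the estimated influence functions of \cite{JC} are
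\[
\frac{X_j(Y_k-\hat\beta_{XY}X_j)}{S_{X_jX_j}}
\qquad\text{and}\qquad
\Big(\sum_l\frac{\hat\alpha_{jl}G_l}{S_{G_lG_l}\|\hat\alpha_j\|^2}\Big)(Y_k-\hat\theta X_j).
\]
Since $Y_k$ is independent of $(G,X_j)$, we obtain uniformly in $k$
\[
\hat\omega_{11}=1+o_p(1),\qquad
\|\alpha_j\|^2\hat\omega_{22}=1+o_p(1),\qquad
\|\alpha_j\|\hat\omega_{12}=\|\alpha_j\|+o_p(1)=o_p(1).
\]
Thus $\|\alpha_j\|\hat r=o_p(1)$, and the variance factor of $U_2$ is $\|\alpha_j\|^{-2}\{1+o_p(1)\}$. By Lemma~\ref{lem:spike},
\[
\sqrt n\,\hat\beta_{XY}=\{1+o_p(1)\}(\alpha_j^\top Z_k+N_j^\top y_k)=O_p(\sqrt{\log q})
\]
uniformly in $k$. By independence and tightness, $\sqrt n\,\hat\beta^{(s)}_{XY}=O_p(1)$ on the selected pairs. Substituting these estimates into $U_2$ proves the expansion. The statement about the familywise error follows from Theorem~\ref{thm:above}.\qed

\subsection{Proof of Proposition~\ref{prop:rho}}

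The matrix $D/\sqrt q$ is a Gaussian matrix with entry variance $1/q$ plus a rank-one signal. The aspect ratio $p/q$ tends to $y=\kappa_*/h^2$, and the squared singular value of the signal tends to $\theta^2=yh$. By \cite[Section 3.1]{BGN}, the squared overlap between the leading right singular vector and the signal direction converges to
\[
\frac{(\theta^4-y)_+}{\theta^2(\theta^2+1)}=\rho_*^2 .
\]
For $y\le1$ this is their equation (11), and for $y>1$ it is their equation (10) applied to the transpose.

Apply \eqref{eq:decomp} with $u=\hat V$. By rotational invariance, $u$ is uniform and independent of the overlap. Given both, the component of $z$ orthogonal to $u$ has a uniform direction. Hence $(\sqrt q\,|u^\top y_k|,|Z_k|)$ converges in law to $(|\zeta_1|,|\zeta_2|)$, where $(\zeta_1,\zeta_2)$ is standard bivariate normal with correlation $\rho_*$. The conditional probability converges because $\Prb(|\zeta_1|>t)>0$.\qed

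\end{document}
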